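# Classifying Gaussian mixtures from a random start: Where small neural networks lose their advantage over kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The XOR-like Gaussian mixture is a standard example of a task that a two-layer network with a few neurons learns from $O(D)$ samples in dimension $D$, while kernels need order $D^2$. The equations behind this picture start from weights that are already correlated with the cluster means. We analyse the same algorithm from a random start: online SGD on both layers of a bias-free ReLU network, without weight decay, with width, initial scale and rescaled learning rate fixed as $D\to\infty$. For balanced, centred classes whose second moments differ, as in XOR, we prove that learning begins after order $D^2$ samples, and we identify the limit law of this time as the explosion time of an explicit diffusion. If the first even order at which the class moments differ is $k\ge4$, the network stays at chance for $\exp(cD^{(k-2)/(k-1)})$ steps, and the exponent is sharp when the moment difference is a definite form. In both cases a fixed kernel improves on the trivial loss with $O(D^k)$ samples.

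## 1 Introduction

Can a neural network learn from a sample on which kernel methods fail? Refinetti, Goldt, Krzakala and Zdeborová (2021) addressed this question with four Gaussian clusters labelled in a XOR pattern. They derived ordinary differential equations (ODEs) for a two-layer network with $K=O(1)$ neurons trained by online SGD. They concluded that the network approaches the optimal error with $N=O(D)$ samples, while kernels need order $D^2$.

As they point out, their ODEs are started with a non-zero overlap between weights and means. Random weights have overlap of order $D^{-1/2}$, so the comparison leaves out the cost of finding the means. The theory of the information exponent suggests that this cost is only a factor $\log D$ (Ben Arous et al., 2021).

We show that, without weight decay, it is a factor $D$. The network switches off its second layer before the first layer has found the signal. The subsequent search takes place on a longer time scale, which the ODEs do not describe.

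### 1.1 Main contributions

We consider two equally likely, centred classes that differ in a subspace of fixed dimension. Let $k$ be the first even order at which their moments differ. The network has ReLU units and no biases, and it is trained on the square or logistic loss without weight decay. The width, the initial scale and the rescaled learning rate $\eta$ are arbitrary but independent of $D$.

(i) For $k=2$, we derive closed equations on the time scale $N\asymp D^2$. The number of samples needed to start learning, divided by $D^2$, converges in law to their explosion time, which is positive and finite (Theorem 2).

(ii) For $k\ge4$, the noise of SGD keeps the network at chance for $\exp(cD^{(k-2)/(k-1)})$ steps. The exponent is sharp for definite moment forms, in particular when the signal is one-dimensional (Theorem 3).

(iii) If the initial second layer is below a constant, no deterministic schedule of step sizes $O(1/D)$ learns from $o(D^2)$ samples (Theorem 4).

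A polynomial kernel starts learning at $N\asymp D^k$ (Proposition 5). In this setting, therefore, the network never starts at a smaller order of sample size than the kernel, and for $k\ge4$ it is superpolynomially slower.

### 1.2 Two examples

In the **XOR mixture**, one class has means $\pm\mu e_1$ and the other has means $\pm\mu e_2$, with identity covariance and fixed $\mu>0$. Here $k=2$. Both the network and the quadratic kernel start learning at $N\asymp D^2$.

Next take **five clusters on a line**. One class has means $\pm\mu e_1$. The other has means $0$ and $\pm\sqrt2\mu e_1$, with probabilities $\frac12,\frac14,\frac14$. Here $k=4$. The kernel needs $O(D^4)$ samples, and the network needs $\exp(\Theta(D^{2/3}))$.

The following heuristic explains both cases. Write $\gamma=\eta/D$ for the step size. A neuron with overlap $m$ has correlation of order $m^k$ with the label. Its second-layer weight relaxes to a mean of order $m^k$, with fluctuations of variance $\gamma/2$. The mean increases the overlap by about $\gamma m^{2k-1}$ per step, while the fluctuations decrease it by about $\gamma^2m$. The two effects balance at
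$$m^2\asymp\rho:=D^{-1/(k-1)}.$$
For $k=2$ this is the size of a random overlap, and escape takes order $\gamma^{-2}$ steps. For $k\ge4$, reaching it is a large deviation of cost $D\rho$.

### 1.3 Further related work

**Learning XOR.** Ben Arous et al. (2022) proved limit equations for the XOR mixture on the scale $N\asymp D$, with logistic loss and weight decay. Glasgow (2024) proved that SGD learns Boolean XOR from $D\,\mathrm{polylog}\,D$ samples, and Braun and Imaizumi (2026) treated Gaussian inputs. These two works use a vanishing initial scale and a growing width, so they are compatible with our results.

**Escape times.** For a single neuron with information exponent $k$ and a tuned step size, Ben Arous et al. (2021) obtained sample complexity $D^{k-1}$ up to logarithms when $k\geq2$. Abbe et al. (2023) developed the corresponding picture for multi-index targets. Arnaboldi et al. (2023) and Bocchi et al. (2026) studied the effect of width in quadratic networks. Barzilai and Shamir (2026) proved lower bounds for standard SGD on multi-index models. Closest to our drift term, Bietti et al. (2023) showed that optimising the link function infinitely fast squares the correlation that drives gradient flow. Here the separation of time scales is not assumed, and the noise changes the answer.

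**Noise near a manifold of minima.** Label noise makes SGD drift along such a manifold so as to reduce the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022, building on Katzenberger, 1991). Our restoring force is an instance of this effect, in a regime where the dimension diverges with the inverse step size. The proofs use perturbed test functions (Kushner, 1984) and exponential drift bounds (Hajek, 1982).

## 2 Neural networks from a random start

### 2.1 Setup

**Data.** Let $U\in\mathbb R^{D\times r}$ have orthonormal columns. Inputs are
$$x=Uz+\xi,\qquad \xi\sim\mathcal N(0,I-UU^\top),$$
where $\xi$ is independent of $(z,y)\in\mathbb R^r\times\{\pm1\}$. The law of $(z,y)$ does not depend on $D$. We assume that $z$ is sub-Gaussian and that
$$\mathbb Ey=0,\qquad \mathbb Ez=\mathbb E\,yz=0,\qquad \Omega:=\mathbb E\,zz^\top\succ0.$$
Let $k\ge2$ be the smallest even integer for which the form
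$$\Pi(m)=\mathbb E\,y\,(m\cdot z)^k$$
is not identically zero. We assume that it exists, and call $\Pi$ *definite* if it vanishes only at $m=0$.

A Gaussian mixture with identity covariance corresponds to $z=\text{centre}+\mathcal N(0,I_r)$. Any common variance $\sigma^2$ reduces to this case by rescaling the weights and $\eta$. Taking $z\sim\mathcal N(0,I_r)$ gives multi-index models with binary labels.

**Training.** The network is $f(x)=v\cdot\phi$, where $\lambda=Wx\in\mathbb R^K$ and $\phi_i=\max(\lambda_i,0)$. Up to a constant, the loss is $\Psi(f)-yf$. Here $\Psi(f)=f^2/2$ for the square loss and $\Psi(f)=\log\cosh f$ for the logistic loss. Put
$$\psi=\Psi',\qquad \Delta=\psi(f)-y,\qquad b_i=v_i\mathbf 1\{\lambda_i>0\}.$$
Each step uses a fresh sample and makes the increments
$$\mathrm dW=-\gamma\Delta\,bx^\top,\qquad \mathrm dv=-\gamma\Delta\,\phi,\qquad \gamma=\eta/D. \tag{1}$$
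Initially $W$ has i.i.d. $\mathcal N(0,\sigma_0^2/D)$ entries and $v=v_0$.

Throughout, $K\ge1$, $\eta>0$, $\sigma_0>0$ and $v_0\in\mathbb R^K$ are arbitrary and fixed as $D\to\infty$. A random $v_0$ is handled by conditioning on it. For the square loss, (1) is the algorithm of Refinetti et al. with zero weight decay, after absorbing $D^{-1/2}$ into $W$.

**Performance.** Let $\mathcal E=\mathbb E[\Psi(f)-yf]$ be the test loss minus that of the zero predictor. The time at which learning starts is
$$\tau_\varepsilon=\inf\{n:\mathcal E_n\le-\varepsilon\}.$$
The classification error is that of $\operatorname{sign}f$, with ties broken at random.

### 2.2 The first time scale: the second layer switches off

**Statics.** The order parameters are
$$M=WU,\qquad Q=W(I-UU^\top)W^\top.$$
We write $m_i$ for the rows of $M$. Then $\lambda=Mz+\zeta$, where $\zeta\sim\mathcal N(0,Q)$ is independent of $(z,y)$. Define
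$$G=\mathbb E\,\phi\phi^\top,\qquad h=\mathbb E\,y\phi .$$
At $M=0$, $G$ is the arc-cosine kernel matrix $G_0(Q)$. The leading term of $h$ is
$$h^0_i=c_k\,Q_{ii}^{(1-k)/2}\,\Pi(m_i),\qquad c_k=\frac{(-1)^{k/2-1}(k-3)!!}{k!\sqrt{2\pi}}.$$
The search for the signal is governed by
$$H(M,Q)=h^{0\top}G_0^{-1}h^0,\qquad X_i=\nabla_ih_i^0\cdot\nabla_i,$$
where $\nabla_i$ is the gradient in $m_i$ and $\nabla$ is the gradient in $M$.

Suppose that $v$ is bounded and $Q$ lies in a compact set of positive definite matrices. For small $M$,
$$\mathcal E\ge-v\cdot h\ge-C|M|^k,\qquad \big|\text{classification error}-\tfrac12\big|\le C|M|. \tag{2}$$
The second bound follows by comparing $\mathcal N(Mz,Q)$ with $\mathcal N(0,Q)$ in total variation.

**Dynamics.** The triple $(M,Q,v)$ is a Markov chain, with
$$\mathrm dM=-\gamma\Delta\,bz^\top,\qquad \mathrm dQ=-\gamma\Delta(b\zeta^\top+\zeta b^\top)+\gamma^2\Delta^2|\xi|^2bb^\top. \tag{3}$$
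In the time $t=n/D$, a random start leads to the ODEs at $M=0$:
$$\dot v=-\eta\,\mathbb E\,\psi(f)\phi,\qquad 
\dot Q=-\eta\,\mathbb E\,\psi(f)(b\zeta^\top+\zeta b^\top)+\eta^2\,\mathbb E\,(1+\psi(f)^2)bb^\top. \tag{4}$$

**Proposition 1.** *The solution of (4) from $(Q,v)=(\sigma_0^2I,v_0)$ converges to $(Q_\infty,0)$, with $Q_\infty\succ0$. There are times $n_0\le D\log D$ at which*
$$(\sqrt D M,Q,v)\Rightarrow(u_\infty,Q_\infty,0),$$
*where $u_\infty$ is a centred Gaussian matrix. Up to time $n_0$ we have $\max|M|=O_P(D^{-1/2})$, and $v,Q,Q^{-1}$ stay bounded with probability tending to one.*

### 2.3 The second time scale: a diffusion that explodes

Let $k=2$, $s=n/D^2$ and $u=\sqrt DM$. Define
$$Q(s)=\tfrac\eta2I+e^{-\eta^2s/2}\big(Q_\infty-\tfrac\eta2I\big). \tag{5}$$
Let $u(s)$ be the diffusion started from $u_\infty$ with generator
$$\mathcal L=\frac\eta2\nabla H\cdot\nabla+\frac{\eta^2}2\sum_{i,j}(G_0^{-1})_{ij}X_iX_j-\frac{\eta^2}4\sum_i\Omega u_i\cdot\nabla_i+\frac{\eta^3}8\sum_i\operatorname{tr}(\Omega\nabla_i^2). \tag{6}$$
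Here derivatives are in $u$, and coefficients are evaluated at $(u,Q(s))$. The first term is a cubic drift. Let $T$ be the explosion time.

**Theorem 2.** *In the setting of Section 2.1, let $k=2$. Then $0<T<\infty$ almost surely, and for every sufficiently small fixed $\varepsilon>0$,*
$$\tau_\varepsilon/D^2\Rightarrow T.$$
*If $N=o(D^2)$, then $\max_{n\le N}|M_n|=O_P(D^{-1/2})$, and the classification error is $\frac12+o_P(1)$ uniformly over $n\le N$.*

The width enters the law of $T$, but no fixed amount of over-parametrisation changes the exponent.

### 2.4 Higher orders: the noise builds a trap

**Theorem 3.** *In the setting of Section 2.1, let $k\ge4$ and $B=D^{(k-2)/(k-1)}$.*

*(a) There is $c>0$ such that, with probability tending to one, for all $n\le e^{cB}$ we have $|M_n|^2\le D^{-1/(k-1)}$, $\mathcal E_n\ge-o(1)$ and classification error $\frac12+o(1)$.*

*(b) If $\Pi$ is definite, then $\log\tau_\varepsilon=O_P(B)$ for every sufficiently small fixed $\varepsilon>0$.*

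### 2.5 The impact of the learning rate

**Theorem 4.** *For any $k\ge2$ there is $c>0$, depending on $K,\eta,\sigma_0$ and the law of $(z,y)$, with the following property. Let $|v_0|\le c$, and replace $\gamma$ in (1) by any deterministic steps $\gamma_n\in[0,\eta/D]$. If $N=o(D^2)$, then $\max_{n\le N}|M_n|=O_P(D^{-1/2})$, and the classification error is $\frac12+o_P(1)$ uniformly over $n\le N$.*

## 3 Kernels on the same data

The following estimate is standard, and we include it to complete the comparison. Let $\Phi(x)$ be the vector of orthonormal Hermite polynomials of total degree $k$. The kernel $\Phi(x)\cdot\Phi(x')$ is rotation invariant, so it uses no knowledge of $U$.

**Proposition 5.** *For every $s>0$ there are $\alpha,\varepsilon>0$ such that, if $N\ge sD^k$, the predictor*
$$\hat f(x)=\frac\alpha N\sum_{n\le N}y_n\,\Phi(x_n)\cdot\Phi(x)$$
*has $\mathcal E\le-\varepsilon$ with probability tending to one.*

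*Proof.* In coordinates adapted to $U$, each feature is a Hermite polynomial in $z$ times one in $\xi$. Hence $\mathbb E\,\Phi\Phi^\top$ is block diagonal with finitely many distinct blocks, and its norm is bounded. The vector $\beta=\mathbb E\,y\Phi$ is supported on the features of $z$ alone. Since the lower even moments $\mathbb E\,yz^{\otimes j}$ vanish, $|\beta|$ is a positive constant.

Let $\hat\beta$ be the empirical mean of $y\Phi$. Then $\beta\cdot\hat\beta\to|\beta|^2$ in probability. In $|\hat\beta-\beta|^2$, the diagonal terms sum to at most $C/s+o_P(1)$, by Chebyshev's inequality and $\mathbb E|\Phi|^4\le CD^{2k}$. The off-diagonal sum is centred, with variance $O(D^k/N^2)\to0$.

Since $\Psi(f)\le f^2/2$, we have $\mathcal E\le C\alpha^2|\hat\beta|^2-\alpha\,\beta\cdot\hat\beta$. Take $\alpha$ small. ∎

## 4 Neural networks vs kernels

| Data | Kernel starts learning | Network (1) starts learning |
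|---|---|---|
| $k=2$, including XOR | $O(D^2)$ | $TD^2$, asymptotically in law |
| $k\ge4$ | $O(D^k)$ | after at least $\exp(cD^{(k-2)/(k-1)})$ |
| $k\ge4$, $\Pi$ definite | $O(D^k)$ | $\exp(\Theta_P(D^{(k-2)/(k-1)}))$ |

These results do not contradict the ODEs of Refinetti et al. from a non-zero overlap, nor their simulations at finite $D$. They show that the ability to move the first layer does not by itself give an advantage from a random start.

We do not treat weight decay, biases, growing width, or an initial scale that vanishes with $D$. Our upper bounds concern the onset of learning and not the final error. For indefinite forms with $k\ge4$ we prove only the lower bound.

## A Notation and basic estimates

Matrix norms and inner products are Frobenius. Constants $c,C$ never depend on $D$. For an increment $\mathrm dY=Y_{n+1}-Y_n$, the symbol $\mathbb E\,\mathrm dY$ denotes the conditional expectation given the past. We use
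$$\rho=D^{-1/(k-1)},\qquad R^2=\rho+|M|^2,\qquad \Lambda=|v|^2+R^{2k-2},\qquad \chi=|v|+R.$$
Note that $\gamma\le CR^{2k-2}\le CR^2$ for bounded $M$.

**Smoothness.** Given $z$, the vector $\lambda$ has law $\mathcal N(Mz,Q)$. Differentiating its density shows that all the averages below are smooth in $(M,Q,v)$ for $Q\succ0$.

At $M=0$, $\lambda$ is independent of $(z,y)$. Since $\mathbb Ez=\mathbb E\,yz=0$, any function $\Gamma$ of polynomial growth satisfies
$$\mathbb E\,\Gamma(\lambda,y)\,z=O(|M|). \tag{7}$$

Splitting the ReLU into its odd and even parts gives $G_0\succeq Q/4$. Also $G=G_0+O(|M|)$ and $\mathbb E\,\phi_iz=\frac12\Omega m_i+O(|M|^2)$.

The function $t\mapsto\mathbb E\max(t+\zeta_i,0)-t/2$ is even, and its second derivative is the density of $\zeta_i$. Taylor expansion therefore gives $h=h^0+O(|M|^{k+2})$. These expansions may be differentiated.

**One step.** Let $Q$ lie in a compact set of positive definite matrices, and let $|v|,|M|$ be small. Equations (1), (3) and (7) give
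$$
\begin{aligned}
\mathbb E\,\mathrm dv&=-\gamma(Gv-h)+O(\gamma|v|^3),\qquad \mathbb E\,\mathrm dv\,\mathrm dv^\top=\gamma^2\big(G+O(|v|)\big),\\
\mathbb E\,\mathrm dm_i&=\gamma v_i\nabla_ih_i-\gamma\,\mathbb E\,fb_iz+O(\gamma|v|^4|M|),\\
\mathbb E\,\mathrm dQ&=\gamma\,\mathbb E\big[\eta\,bb^\top-f(b\zeta^\top+\zeta b^\top)\big]+\gamma\,O\big(|v||M|^k+|v|^3+|v|^2/D\big).
\end{aligned} \tag{8}
$$
The last line uses Gaussian integration by parts, in the form $\mathbb E\,yb_i\zeta_j=2v_iQ_{ij}\,\partial h_i/\partial Q_{ii}$. In particular,
$$\mathbb E\,\mathrm d|v|^2\le\gamma\big(-c|v|^2+C\gamma+C|M|^{2k}\big). \tag{9}$$

**Truncation.** Write $\zeta=Q^{1/2}g$ and $Z=1+|z|^2+|g|^2$. The chain is driven by i.i.d. copies of $(z,y,g,|\xi|^2)$, and $Z$ is sub-exponential. With probability tending to one,
$$Z\le D\rho^{3/4},\qquad |\xi|^2\le2D$$
at every step up to $N_*=\exp(D\rho^{7/8})$. This horizon exceeds $D^Ce^{CD\rho}$ for every fixed $C$ and large $D$.

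From Appendix C onwards we may therefore condition each step on these two inequalities. The conditioning changes one-step averages by $\gamma D^{-C}$ for arbitrarily large $C$, which we absorb into the remainders. It gives $\gamma Z=o(R)$ and
$$|\mathrm dM|+|\mathrm dQ|\le C\gamma|v|Z,\qquad |\mathrm dv|\le C\gamma Z,\qquad |\mathrm dv|^2\le C\gamma Z(\gamma+|v|^2). \tag{10}$$

## B The first time scale

*Proof of Proposition 1.* Let $\mathcal D=\mathbb E\,f\psi(f)\ge0$. Along (4) we have $\frac d{dt}|v|^2=-2\eta\mathcal D$, so
$$\int\mathcal D\,dt\le|v_0|^2/(2\eta).$$

We first show that $Q$ cannot degenerate. For any fixed $a\in\mathbb R^K$, completing a square gives
$$\frac d{dt}a^\top Qa\ge\mathbb E\big[\eta^2(a\cdot b)^2-2\eta\psi(f)(a\cdot b)(a\cdot\zeta)\big]\ge-\mathbb E\,\psi(f)^2(a\cdot\zeta)^2\ge-(a^\top Qa)\,\mathbb E\,f\psi(f)|g|^2.$$
Along each ray in $g$, the function $f\psi(f)/|g|^2$ is non-increasing. Apply Chebyshev's association inequality under the radial law tilted by $|g|^2$. This bounds the last expectation by $\mathcal D\,\mathbb E|g|^4/\mathbb E|g|^2=(K+2)\mathcal D$. Hence
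$$Q(t)\succeq\sigma_0^2\exp\Big(-\frac{(K+2)|v_0|^2}{2\eta}\Big)I. \tag{11}$$

Next, $f(\zeta)-f(-\zeta)=v\cdot\zeta$. By (11), $|f|\ge c|v|$ with probability at least $c$. Since $|v|\le|v_0|$, it follows that $\mathcal D\ge c|v|^2$. Thus $v$ decays exponentially.

Using $b\cdot\zeta=f$, we obtain $\frac d{dt}\operatorname{tr}Q\le\eta^2|v|^2(1+\mathcal D)$, which is integrable. So $Q$ stays in a compact set of positive definite matrices, and the solution is global. On that set $|\dot Q|\le C|v|^2$, so $Q$ converges.

Now consider $(u,Q,v)$, with $u=\sqrt DM$, in the time $t=n/D$. Its one-step means and covariances, multiplied by $D$, converge locally uniformly by smoothness and (7). Its one-step fourth moments are $O(D^{-2})$. The diffusion approximation for Markov chains (Ethier and Kurtz, 1986, Section 7.4) gives convergence on bounded time intervals.

In the limit, $(Q,v)$ solves (4), and $u$ solves a linear SDE with additive noise and i.i.d. $\mathcal N(0,\sigma_0^2)$ initial entries. Its drift is $-\eta\,\partial_M\mathbb E[\Delta bz^\top]\,u$ and its covariance is $\eta^2\,\mathbb E[(\Delta bz^\top)^{\otimes2}]$, both evaluated at $M=0$. These coefficients are $O(|v(t)|)$, hence integrable. So $u(t)$ converges almost surely to a centred Gaussian $u_\infty$.

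Take $n_0=\lfloor t_DD\rfloor$, with $t_D\to\infty$ sufficiently slowly. ∎

## C Eliminating the second layer

### C.1 An averaging lemma

Let $\omega$ be a finite sum of products of powers of $R$ and $\rho$. We say that $F(M,Q)$ has *weight* $\omega$ if each derivative of order one to four, with $j$ of its differentiations in $M$, is $O(\omega R^{-j})$. This is required on the region under consideration, enlarged by one step. Define
$$\mathcal AF=\tfrac12\nabla H\cdot\nabla F+\frac\gamma2\sum_{i,j}(G_0^{-1})_{ij}X_iX_jF-\frac\gamma4\sum_i\Omega m_i\cdot\nabla_iF+\frac{\gamma^2}8\sum_i\operatorname{tr}(\Omega\nabla_i^2F)-\frac\gamma2\big(Q-\tfrac\eta2I\big)\cdot\partial_QF.$$

**Lemma 6.** *Work under the conditions of (8).*

*(a) Let $P(M,Q)$ be a symmetric matrix of size $O(\omega)$, whose first two derivatives obey the bounds of weight $\omega$. Then*
$$\mathbb E\,\mathrm d(v^\top Pv)=-\gamma\,v^\top(GP+PG)v+\gamma^2\operatorname{tr}(GP)+O(\gamma\omega\Lambda\chi),$$
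$$|\mathrm d(v^\top Pv)|\le C\gamma Z\,\frac\omega R\sqrt\Lambda\,\chi.$$

*(b) Let $F$ have weight $\omega$. Set $\ell_i=\nabla_ih_i\cdot\nabla_iF$ and $p=G^{-1}\ell$, so that $p=O(\omega R^{k-2})$. There is $P$ as in (a) such that $\tilde F=F+v\cdot p+v^\top Pv$ satisfies*
$$\mathbb E\,\mathrm d\tilde F=\gamma\,\mathcal AF+O(\gamma\omega\Lambda\chi), \tag{12}$$
$$\mathrm d\tilde F=-\gamma\Delta\big(\nabla F\cdot bz^\top+p\cdot\phi\big)+O\Big(\gamma Z\,\frac\omega R\sqrt\Lambda\,\chi\Big). \tag{13}$$
*In particular, $|\tilde F-F|\le C\omega|v|$ and $|\mathrm d\tilde F|\le C\gamma Z\omega\sqrt\Lambda/R$. If $F$ is a fixed smooth function of $Q$ alone, then $|\mathrm d\tilde F|\le C\gamma Z\sqrt\Lambda$.*

*Proof.* By (8), (10) and Taylor's formula, a function $Y$ whose first two derivatives obey the bounds of weight $\omega$ satisfies
$$|\mathrm dY|\le C\gamma Z\omega|v|/R,\qquad |\mathbb E\,\mathrm dY|\le C\gamma\omega\big(|v|R^{k-2}+|v|^2\big). \tag{14}$$

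(a) First freeze $P$ and use (8). The mean increment is the stated main term plus
$$\gamma\omega\,O\big(|v|R^k+|v|^4+\gamma|v|\big).$$
By (14), the change of $P$ contributes $\gamma\omega\,O(|v|^3+\gamma|v|^2/R+\gamma^2|v|/R)$. All these errors are $O(\gamma\omega\Lambda\chi)$, because $|v|R^{k-1}\le\Lambda$ and $\gamma\le CR^{2k-2}$. The pathwise bound follows from (10) and (14).

(b) Expanding $F$ to second order gives
$$\mathbb E\,\mathrm dF=\gamma\,v\cdot\ell+\gamma\,q(v)+O(\gamma\omega\Lambda\chi),$$
where $q$ is the quadratic form
$$q(v)=-\nabla F\cdot\mathbb E\,fbz^\top+\partial_QF\cdot\mathbb E\big[\eta bb^\top-f(b\zeta^\top+\zeta b^\top)\big]+\frac\gamma2\,\mathbb E\,\nabla^2F[bz^\top,bz^\top].$$
The omitted second-order terms are $O(\gamma^2|v|^2\omega/R)$, and the third-order remainder is $O(\gamma^3|v|^3\omega/R^3)$. Both are within the stated error.

The increment of $v\cdot p$ has three parts:
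$$
\begin{aligned}
p\cdot\mathbb E\,\mathrm dv&=-\gamma\,v\cdot\ell+\gamma\,h\cdot p+O(\gamma\omega|v|^3),\\
v\cdot\mathbb E\,\mathrm dp&=\gamma\sum_{i,j}v_iv_j\,\nabla_jh_j\cdot\nabla_jp_i+O(\gamma\omega\Lambda\chi),\\
\mathbb E\,\mathrm dv\cdot\mathrm dp&=O(\gamma^2\omega|v|).
\end{aligned}
$$
The third line uses (7). Namely, $\mathbb E\,\Delta^2\phi_ibz^\top=O(|v||M|)$, which cancels the factor $R^{-1}$ in $\nabla p$.

The terms $v\cdot\ell$ cancel, leaving
$$\mathbb E\,\mathrm d(F+v\cdot p)=\gamma\,h\cdot p+\gamma\,v^\top\Xi v+O(\gamma\omega\Lambda\chi). \tag{15}$$
Here $\Xi$ is the symmetric matrix of $q$ plus the double sum above. By (7) and $\gamma\le CR^2$, it satisfies the bounds in (a).

Let $P$ solve $GP+PG=\Xi$. Since $G\succeq cI$, $P$ satisfies the same bounds, and $\operatorname{tr}(GP)=\frac12\operatorname{tr}\Xi$. By (a), the main term of $\mathbb E\,\mathrm d\tilde F$ is
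$$\gamma\big(h\cdot p+\tfrac\gamma2\operatorname{tr}\Xi\big).$$
Taking the trace amounts to replacing $v_iv_j$ by $\delta_{ij}$. Now use the expansions of Appendix A, together with $\mathbb E\,\phi_i\zeta_j=Q_{ij}/2+O(|M|)$ and $\mathbb P(\lambda_i>0)=\frac12+O(|M|)$. They give
$$h\cdot p+\tfrac\gamma2\operatorname{tr}\Xi=\mathcal AF+O(\omega R^{2k-1}),$$
which proves (12).

For (13), keep the terms $\nabla F\cdot\mathrm dM+p\cdot\mathrm dv$, and bound the others by (10), (14) and (a). If $F=F(Q)$, then $p=0$ and $P$ has bounded derivatives, which gives the last claim. ∎

### C.2 Confinement

We use the following drift bound. Suppose that, until a stopping time, $|\mathrm dY|\le\varsigma Z$ with $\varsigma$ predictable and $\theta\varsigma\le c_0$. Suppose also that $\mathbb E\,\mathrm dY\le-C_0\theta\varsigma^2$ whenever $Y\ge y_1$. The constants $c_0,C_0$ depend only on the tails of $Z$, and are chosen so that
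$$\mathbb Ee^{\theta\mathrm dY}\le1+\theta\,\mathbb E\,\mathrm dY+C_0\theta^2\varsigma^2.$$
The mean of the stopped process $e^{\theta Y}$ then grows by at most $Ce^{\theta y_1}$ per step. If $Y$ starts below $y_1$, it follows that
$$\mathbb P(\text{the stopped process reaches }y_2\text{ within }N\text{ steps})\le CNe^{-\theta(y_2-y_1)}. \tag{16}$$

Let $V(Q)=\operatorname{tr}Q-\frac\eta2\log\det Q$ and $\mathcal K=\{V\le V(Q_\infty)+4\}$. This is a compact set of positive definite matrices.

**Lemma 7.** *Fix $A,\delta>0$. With probability tending to one, $Q\in\mathcal K$ and $|v|<\delta$ from time $n_0$ up to and including the earlier of $N_*$ and the first time $n\ge n_0$ at which $|M|>A\sqrt\rho$.*

*Proof.* We may take $\delta$ small. Stop when any of the three constraints fails. Before that time, $\Lambda\asymp|v|^2+\gamma$.

By (9), the drift of $|v|^2$ is at most $-c\gamma\delta^2$ when $|v|\ge\delta/2$. So (16) applies with $\varsigma=C\gamma$ and $\theta=c_\delta D$.

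For $Q$, let $q_j$ be its eigenvalues. Then
$$\mathcal AV=-\frac\gamma2\sum_j\frac{(q_j-\eta/2)^2}{q_j}\le-c\gamma\qquad\text{when }V\ge V(Q_\infty)+1.$$
Put $Y=\tilde V+\kappa|v|^2$. Choose $\kappa$ small, and then $\delta$ small. By (9) and (12), $\mathbb E\,\mathrm dY\le-c\gamma\Lambda$ whenever $Y\ge V(Q_\infty)+2$. Apply (16) between the levels $V(Q_\infty)+2$ and $V(Q_\infty)+3$, with $\varsigma=C\gamma\sqrt\Lambda$ and $\theta=cD$.

Proposition 1 supplies the initial conditions. The two bounds from (16) sum to at most $CN_*e^{-cD}\to0$. ∎

## D Lower bounds

*Proof of Theorem 3(a).* Take $F=|M|^2$ on the region $|M|^2\le\alpha\rho$, where it has weight $\rho$. By homogeneity of $H$,
$$\mathcal AF=2kH-\frac\gamma2\sum_im_i^\top\Omega m_i+O\big(\gamma|M|^{2k-2}+\gamma^2\big).$$
Here $H\le C\alpha^{k-1}\gamma|M|^2$. The remainder is $O(\gamma/D)$, which is $o(\gamma\rho)$ because $k>2$. Fix $\alpha<1$ small. Then $\mathcal AF\le-c\gamma\rho$ on $\alpha\rho/4\le|M|^2\le\alpha\rho$.

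Put $Y=\tilde F+\kappa\rho|v|^2$ with $\kappa$ small, and take $\delta$ in Lemma 7 smaller still. Then
$$Y=|M|^2+O(\delta\rho),\qquad |\mathrm dY|\le C\gamma\sqrt{\rho\Lambda}\,Z.$$
Moreover, $\mathbb E\,\mathrm dY\le-c\gamma\rho\Lambda$ whenever $Y\ge\alpha\rho/2$.

At time $n_0$ we have $Y=o_P(\rho)$. Apply (16) with $\theta=cD$, between the levels $\alpha\rho/2$ and $3\alpha\rho/4$. The probability that $|M|^2$ exceeds $\alpha\rho$ by time $N\le N_*$ is at most $CNe^{-cD\rho}+o(1)$. Since $D\rho=B$, Proposition 1 and (2) finish the proof. ∎

*Proof of Theorem 4.* Use the estimates above with $k=2$ and $\rho=1/D$. Estimates (8), (9) and (15) need only $h=O(|M|^2)$ and $\gamma_n\le\eta/D$, with $D\gamma_n$ in place of $\eta$.

Start at time zero. Stop when $|Q-\sigma_0^2I|>\sigma_0^2/2$, when $|v|$ exceeds a small constant, or when $|M|>A/\sqrt D$.

The martingale parts of $Q$ and $|v|^2$ have variance $O(\sum\gamma_n^2)=o(1)$. By (9),
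$$\max|v|^2+\sum\gamma_n|v|^2\le C|v_0|^2+o_P(1).$$
By (8), $Q$ moves by at most $C|v_0|^2+o_P(1)$. For small $|v_0|$, the first two stopping conditions therefore have vanishing probability.

The function $F=\log(DR^2)$ has weight $1$. By (9) and (15), for large $C_1$ the process $Y=F+v\cdot p+C_1|v|^2$ has drift at most $C\gamma_nR^2$. These drifts sum to $o(1)$. Also $Y\ge-C$, and its initial mean is bounded. By Markov's inequality, the third stopping condition has probability at most $C/\log A+o(1)$. Conclude by (2). ∎

## E Escape

### E.1 Growth beyond the critical overlap

Let $a=H/|M|^{2k}$. Euler's identity $M\cdot\nabla H=2kH$ and the Cauchy–Schwarz inequality give
$$\nabla H\cdot\nabla a=|M|^{-2k}\big(|\nabla H|^2-4k^2H^2/|M|^2\big)\ge0. \tag{17}$$

**Lemma 8.** *For every $a_0>0$ there are $\delta,\varepsilon_0,C>0$ such that the following holds for all large $A$ and then all large $D$. Start from*
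$$Q\in\mathcal K,\qquad a\ge a_0,\qquad A\sqrt\rho\le|M|\le\delta^{k+1},\qquad |v|\le\delta^{k+1}.$$
*Then, with probability at least $1-CA^{-1/3}$, the chain reaches $\mathcal E\le-\varepsilon_0$ within $CD^2/A$ steps.*

*Proof.* Let $c_1$ be half the smallest eigenvalue attained on $\mathcal K$. Stop on leaving the region
$$a>a_0/2,\qquad A\sqrt\rho/2<|M|<\delta,\qquad |v|<\delta,\qquad |Q-Q_{\rm start}|<c_1.$$
In this region $R\asymp|M|$ and $\gamma\le CA^{-2}|M|^{2k-2}$. The constants below do not depend on $\delta$ or $A$. We take $\delta$ small and then $A$ large. Sums run up to the stopping time.

*Step 1: the duration.* The function $F=|M|-\sqrt\rho/|M|$ has weight $\omega=|M|+\sqrt\rho/|M|$, and $\frac12\nabla H\cdot\nabla F=ka\,\omega|M|^{2k-2}$. Set
$$\Gamma=|v|^2+\omega|M|^{2k-2}\ \ge\ |v|^2+|M|^{2k-1}+cA\gamma. \tag{18}$$
By (9) and (12), $Y=\tilde F-|v|^2$ has drift at least $c\gamma\Gamma$. Since $|Y|\le C\delta$, we obtain $\mathbb E\sum\gamma\Gamma\le C\delta$.

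*Step 2: the fluctuations.* Put $w=v-G^{-1}h$. Consider $Y$, $|w|^2$, and the corrected versions of $a$, of $-A\sqrt\rho/|M|$ and of the entries of $Q$. The functions in the last group have weight $1$.

Each of these processes has one-step variance at most
$$C\gamma^2(1+\Lambda/R^2)\le C\gamma\Gamma/A.$$
By Doob's inequality, all their martingale parts stay below $A^{-1/3}$ in absolute value, except with probability $CA^{-1/3}$. On this event the decomposition of $Y$ gives $\sum\gamma\Gamma\le C\delta$ pathwise. By (18), the chain stops within $CD^2/A$ steps.

*Step 3: the exit.* By (12) and (17), the corrected versions of $a$, $-A\sqrt\rho/|M|$ and $\pm Q_{ij}$ all have drift at least $-C\gamma\Gamma$. Their correctors are $O(\delta)$. Hence none of these quantities decreases by more than $C\delta$. This excludes an exit through $a$, through $Q$, or through the lower bound on $|M|$.

The function $G^{-1}h$ has weight $R^k$. By (8) and (14),
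$$\mathbb E\,\mathrm d|w|^2\le\gamma\Big(-c|w|^2+C\gamma+C|w|\big(|v|^3+R^{2k-2}|v|+R^k|v|^2\big)\Big).$$
Substitute $|v|\le|w|+CR^k$ and use Young's inequality. The right side is at most
$$C\gamma(\gamma+R^{6k-4})\le C\gamma\Gamma\,(A^{-1}+\delta^{4k-3}).$$
Since $4k-2\ge2k+2$, we get $|w|^2\le C\delta^{2k+2}$ for large $A$. Thus $|v|\le C\delta^k<\delta$, and the exit occurs at $|M|\ge\delta$.

At that time,
$$\mathcal E\le\tfrac12v^\top Gv-v\cdot h=\tfrac12w^\top Gw-\tfrac12h^\top G^{-1}h\le-a_0\delta^{2k}/8=:-\varepsilon_0.\qquad∎$$

### E.2 Crossing the barrier

*Proof of Theorem 3(b).* Since $\Pi$ is definite, there is $a_0>0$ such that $a\ge a_0$ for all $M\ne0$ and $Q\in\mathcal K$. By Lemmas 7 and 8, it suffices to show the following. For fixed $A$ and small $\delta'$, the chain leaves the region
$$|M|\le A\sqrt\rho,\qquad Q\in\mathcal K,\qquad |v|<\delta'$$
in expected time at most $e^{C_AB}$. Constants may now depend on $A$.

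Take $F=\sqrt\rho\,M_{11}$. It has weight $\rho$, and $|\mathcal AF|\le C\gamma\rho$. Let $P_1$ solve $GP_1+P_1G=e_1e_1^\top$. For a large constant $L$, set
$$Y=\tilde F+L\rho\,v^\top P_1v-\rho|v|^2,\qquad \theta=\frac{4L}{\gamma\,\Omega_{11}}.$$
Lemma 6 gives
$$
\begin{aligned}
\mathbb E\,\mathrm dY&\ge\gamma\rho\big((L/2-C)\gamma-Lv_1^2+c|v|^2-C_L\Lambda\chi\big),\\
\mathbb E(\mathrm dY)^2&\ge\gamma^2\rho\big(\Omega_{11}v_1^2/2-C_L\Lambda\chi\big),\\
\mathbb E|\mathrm dY|^3&\le C_L\gamma^3(\rho\Lambda)^{3/2}.
\end{aligned}
$$
For the second line, square (13), drop the square of $p\cdot\phi$, and bound the cross term by (7).

Insert these bounds into $e^x\ge1+x+x^2/2+x^3/6$. The terms in $v_1^2$ cancel by the choice of $\theta$. Taking $L$ large and then $\delta'$ small, we obtain
$$\mathbb Ee^{\theta\mathrm dY}\ge1+c\gamma\rho.$$
Up to and including the exit, $|\theta Y|\le CB$. Optional stopping bounds the expected exit time by $e^{2CB}/(c\gamma\rho)$, as required. ∎

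## F The limiting diffusion

In this appendix $k=2$, so $\rho=1/D$.

### F.1 Convergence

Run the chain from $n_0$, and stop it when $u=\sqrt DM$ leaves a fixed ball. By Lemma 7, $Q\in\mathcal K$ and $\max|v|\to0$ in probability over $sD^2$ steps. We may also stop when $Q$ leaves $\mathcal K$ or $|v|$ exceeds a small constant. Then (9) gives $\mathbb E\sum\gamma\Lambda\le C(1+s)$.

Any smooth function $F$ of $(u,Q)$ has weight $1$ in this region. Its corrector is uniformly $o_P(1)$, and so is the sum of the remainders in (12). A change of variables gives
$$D^2\gamma\,\mathcal A=\mathcal L-\tfrac{\eta^2}2\big(Q-\tfrac\eta2I\big)\cdot\partial_Q.$$
Thus $F$, minus the time integral of this operator applied to $F$, is a martingale up to a uniformly vanishing error. By (13), the martingale has bounded variance and vanishing jumps.

The perturbed test function criterion now gives tightness, and shows that every limit solves the stopped martingale problem (Ethier and Kurtz, 1986, Sections 3.9 and 4.8). The coefficients are smooth, so that problem is well posed. Together with Proposition 1, this proves that $(u,Q)$ converges to (5)–(6), locally up to explosion.

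### F.2 The diffusion finds the signal

**Lemma 9.** *There is $a_0>0$ such that, for every large $A$, the diffusion almost surely enters*
$$\mathcal O_A=\{|u|>A,\ H>a_0|u|^4\}$$
*at a finite time $S_A<T$.*

*Proof.* The matrix $Q(s)$ stays in $\mathcal K$ and has bounded derivative. Include $\partial_s$ in the generator, and write $\mathcal L=\frac\eta2\nabla H\cdot\nabla+\mathcal L'$. Define
$$J=\mathbb E\,yzz^\top,\qquad \beta=|uJ|/|u|,\qquad \hat h=G_0^{-1/2}h^0,\qquad \bar v=G_0^{-1}h^0.$$

*Step 1: a gradient inequality.* Each $h_i^0$ is a quadratic form, so $|h_i^0|\le C|\nabla_ih_i^0|^2$. Also $\nabla_iH=2\bar v_i\nabla_ih_i^0$ and $H=\sum_i\bar v_ih_i^0$. By Cauchy–Schwarz, $H^2\le C|\nabla H|^2\sum_i|h^0_i|$. Hence
$$|\nabla H|^2\ge cH^{3/2}.$$

*Step 2: the radius.* Direct differentiation gives $|\mathcal L'\hat h|\le C(1+\beta|u|^2)$ and
$$\mathcal L|u|^2\le4\eta H-c|u|^2+C(1+\beta|u|^2).$$
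The function $\sqrt{1+H}$ is convex and 1-Lipschitz in $\hat h$. With Step 1, this yields
$$\mathcal L\sqrt{1+H}\ge cH-C(1+\beta|u|^2).$$
For large $C_1$, the function $Y=|u|^2-C_1\sqrt{1+H}$ therefore satisfies
$$\mathcal LY\le-c|u|^2+C(1+\beta|u|^2).$$

Let $\mathcal R=\{|u|>A,\ a<2a_0\}$. For small $a_0$ and large $A$, we have $|u|^2/2\le Y\le|u|^2$ on $\mathcal R$. By concavity of the logarithm, on $\mathcal R$,
$$\mathcal L\log Y\le-c+C\beta+CA^{-2}. \tag{19}$$

*Step 3: the angle.* Write $a=|\nu|^2$ with $\nu=\hat h/|u|^2$. For $|u|\ge1$ we have $|\mathcal L'\nu|\le C$ and
$$X_i\nu=G_0^{-1/2}e_i\,\frac{|\nabla_ih_i^0|^2}{|u|^2}+O(a).$$
Combining this with (17) gives
$$\mathcal La\ge c\sum_i|X_i\nu|^2-C\sqrt a\ge c\beta^4-C\sqrt a. \tag{20}$$

*Step 4: repeated attempts.* Choose $C_2$ large, then $a_0$ small, then $A$ large. By (19) and (20),
$$\mathcal L(\log Y-C_2a)\le-c\qquad\text{on }\mathcal R.$$
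This function is bounded below on $\mathcal R$ and tends to infinity with $|u|$. By optional stopping, the diffusion leaves $\mathcal R$ in finite time without exploding. It then lies in $\mathcal O_A$ or in the ball $|u|\le A$.

For small $a_0$, the set $\mathcal O_A\cap\{|u|<2A\}$ contains a fixed open ball at all times. On $|u|\le3A$, the coefficients are bounded and the last term of (6) is uniformly elliptic. So from any point with $|u|\le A$, and at any starting time, the diffusion enters that open ball within unit time and before leaving $|u|\le3A$, with probability at least $c_A>0$.

Each failed attempt is followed, in finite time, by an entrance into $\mathcal O_A$ or a return to $|u|\le A$. The strong Markov property completes the proof. ∎

### F.3 Proof of Theorem 2

Since the coefficients are locally bounded, $T>0$. The statement for $N=o(D^2)$ follows from Proposition 1, Appendix F.1 and (2).

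By (2), $\mathcal E\ge-o(1)$ as long as $u$ stays in a fixed ball. Letting the radius of this ball grow gives
$$\limsup_D\mathbb P(\tau_\varepsilon\le sD^2)\le\mathbb P(T\le s). \tag{21}$$

Take $a_0$ from Lemma 9 and $\varepsilon\le\varepsilon_0$ from Lemma 8. Visiting $\mathcal O_A$ before time $s$ is an open condition on paths. Appendix F.1 and Lemmas 7 and 8 therefore give
$$\liminf_D\mathbb P\big(\tau_\varepsilon\le(s+C/A)D^2\big)\ge\mathbb P(S_A<s)-CA^{-1/3}. \tag{22}$$

Combine (21) and (22), and let first $s$ and then $A$ tend to infinity. This shows that $T<\infty$ almost surely. Finally, $\mathbb P(S_A<s)\ge\mathbb P(T<s)$, so (21) and (22) imply $\tau_\varepsilon/D^2\Rightarrow T$. ∎
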